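# Sharp Finite-Time Bounds for Suboptimal Online Control With and Without Incremental Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller that runs a linearly convergent solver for a few iterations per step can cost more than the benchmark policy it approximates. Karapetyan, Balta, Iannelli and Lygeros bounded this suboptimality gap by the solver rate times the closed-loop pathlength, provided that the benchmark is exponentially incrementally input-to-state stable. We improve their theorem in two ways.

First, we remove incremental stability. It suffices that a Lipschitz benchmark loop is exponentially stable around one trajectory, or around a set on which its cost is constant. The dependence on the solver rate is then linear, log-linear or Hölder, according to an explicit threshold. All three regimes are attained by linear-quadratic model predictive control (MPC) with a projected gradient solver.

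Second, suppose that the benchmark is incrementally stable and optimal, the data are smooth, and the input set is a polytope. Then rounding the solver's output onto nearby constraints makes the gap quadratic in the solver rate. For the MPC scheme of the earlier work, run for at least one prediction horizon with sufficiently many iterations $\ell$ of rate $\eta$, we improve $\mathcal O(\eta^\ell)$ to the sharp order $\mathcal O(\eta^{2\ell})$. As in that work, the general bounds assume that the state remains in the region where the hypotheses hold.

## I. Introduction

An optimization-based controller rarely has time to solve its problem exactly. A common remedy is to run a few solver iterations per sample, starting from the previous answer. The stability of such loops is well studied [3]–[5]. We are concerned with their *suboptimality gap*, the additional closed-loop cost relative to the benchmark policy that the solver would return at convergence.

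Building on [2], Karapetyan et al. [1, Thm. 1] bounded this gap for nonlinear time-varying systems. Their bound is of first order in the solver rate, and it requires the benchmark loop to be exponentially incrementally input-to-state stable (E-$\delta$-ISS). They derive this property from exponential stability when the loop is smooth near its equilibrium. Such smoothness can fail when the target input lies on a constraint, as happens with nonnegative inputs. This raises two questions.

1. *How large can the gap be when the benchmark is stable but not incrementally stable?*
2. *When can the same solver deliver a gap of second order?*

Our contributions are as follows.

a) *We bound the gap without incremental stability* (Theorem 1). Suppose that trajectories of a Lipschitz benchmark approach their target at rate $\lambda<1$ and separate from each other at rate at most $\Lambda$, and that the cost varies to order $p$ around the target. The gap is at most linear in a small solver error if $\lambda^{p-1}\Lambda<1$. A logarithm appears at equality, and an explicit Hölder exponent beyond it. These orders are attained for every $(p,\lambda,\Lambda)$ with $\Lambda\ge\lambda$ (Theorem 4). Up to its constant, [1, Thm. 1] is a special case.

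b) *We obtain a second-order gap from any linearly convergent solver* (Theorem 2). This needs an optimal and incrementally stable benchmark on an open convex domain, smooth data, a polytopic input set and one rounding step. It needs neither convex costs, nor a differentiable policy, nor strict complementarity.

c) *We double the convergence exponent in the MPC use case of* [1] (Theorem 3). This holds for the unmodified algorithm, whenever the control horizon is at least the prediction horizon.

The closest precedent for a) is the work of Harder and Peitz [6]. They give a sharp Lipschitz, log-Lipschitz and Hölder trichotomy for *discounted* value functions. We borrow their device of taking the smaller of two bounds on the distance between trajectories, and our worst case resembles their saturated expanding map. Our setting is undiscounted and has an error at every step. We show that the Hölder loss does not accumulate over time, and that it occurs in convex MPC. Pfrommer et al. [7] relate incremental stability to the regularity of value functions over rich reward classes. Neither paper treats solver dynamics.

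Regarding b), second-order losses are well known in unconstrained linear-quadratic control [8], and squared pathlengths appear in online optimization [9]. For constrained nonlinear systems, Lin et al. [10, Lemma 3.2] bound the regret caused by input errors $e_k$ by $\mathcal O\big((J^\star\sum_k e_k^2)^{1/2}+\sum_k e_k^2\big)$, where $J^\star$ is the optimal cost. Their setting also allows state constraints. Under our hypotheses, rounding removes the square-root term. Using an error bound to detect active constraints is an idea from nonlinear programming [11]. Both a) and b) use the performance difference identity [12].

Section II gives the problem setup. Section III proves the general bound, Section IV treats optimal benchmarks, and Section V covers MPC and the lower bound.

*Notation:* $\|\cdot\|$ is the Euclidean or induced norm, and $\|x\|_Q^2=x^\top Qx$. For a finite sequence, $\|d\|_p=(\sum_k\|d_k\|^p)^{1/p}$. The projection onto a closed convex set $\mathcal S$ is $\Pi_{\mathcal S}$. We write $s_+=\max\{s,0\}$ and $0^0=1$. The symbol $\asymp$ means equality up to positive constant factors.

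## II. Preliminaries and Problem Setup

Consider the system and cost
$$
x_{k+1}=h_k(x_k,u_k),\qquad J_T=F(x_T)+\sum_{k=0}^{T-1}c_k(x_k,u_k),
$$
with $x_k\in\mathbb R^n$ and $u_k\in\mathcal U\subseteq\mathbb R^m$.

**Benchmark dynamics:** A policy $\mu_k^\star:\mathcal D\to\mathcal U$ defines the maps $f_k(x):=h_k(x,\mu_k^\star(x))$, which leave $\mathcal D\subseteq\mathbb R^n$ invariant. Let $\phi_{k,j}:=f_{k-1}\circ\dots\circ f_j$, with $\phi_{j,j}$ the identity, and let $x_k^\star:=\phi_{k,0}(x_0)$. The closed-loop costs and the cost-to-go are
$$
\bar c_k(x):=c_k(x,\mu_k^\star(x)),\qquad \bar c_T:=F,\qquad V_j(x):=\sum_{k=j}^T\bar c_k(\phi_{k,j}(x)).
$$

**Suboptimal dynamics:** The applied inputs $u_k\in\mathcal U$ generate states $x_k$ from the same $x_0$. As in [1], we assume that these states stay in $\mathcal D$. The input error and the suboptimality gap are
$$
d_k:=u_k-\mu_k^\star(x_k),\qquad \mathcal R_T:=J_T-V_0(x_0).
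$$

**Assumption 1** (Benchmark Policy). There are nonempty closed sets $\mathcal A_k\subseteq\mathcal D$, with distance functions $|\cdot|_k$, and constants $L,a_k\ge0$, $C\ge1$, $\lambda\in(0,1)$ and $\Lambda\ge\lambda$, such that for all $x,y\in\mathcal D$ and all times $j\le k$ within the horizon:

i. $\|\mu_k^\star(x)-\mu_k^\star(y)\|\le L\|x-y\|$ and $\|\mu_k^\star(x)-\mu_{k-1}^\star(x)\|\le a_k$;

ii. $|\phi_{k,j}(x)|_k\le C\lambda^{k-j}|x|_j$;

iii. $\|\phi_{k,j}(x)-\phi_{k,j}(y)\|\le C\Lambda^{k-j}\|x-y\|$.

Part iii is not a stability requirement, since $\Lambda$ may exceed one. It holds whenever the maps $f_k$ are uniformly Lipschitz. The E-$\delta$-ISS assumption of [1], read uniformly in the initial time, gives parts ii and iii with $\Lambda=\lambda$ and $\mathcal A_k=\{x_k^\star\}$.

The next two assumptions are those of [1].

**Assumption 2** (Suboptimal Policy). There are $u_{-1}\in\mathcal U$ and $\eta_k\in[0,1)$ such that
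$$
\|d_k\|\le\epsilon_k:=\eta_k\|u_{k-1}-\mu_k^\star(x_k)\|.
$$

**Assumption 3.** For all $x\in\mathcal D$ and $u,v\in\mathcal U$, $\|h_k(x,u)-h_k(x,v)\|\le L_u\|u-v\|$.

**Assumption 4** (Cost of Order $p$). There are $p\ge1$ and $M>0$ such that, for all $x,y\in\mathcal D$ and $u\in\mathcal U$, with $\varrho=|x|_k+|y|_k$ and $d=u-\mu_k^\star(x)$,
$$
\begin{aligned}
|\bar c_k(x)-\bar c_k(y)|&\le M\varrho^{p-1}\min\{\|x-y\|,\varrho\},\\
|c_k(x,u)-\bar c_k(x)|&\le M(|x|_k+\|d\|)^{p-1}\|d\|.
\end{aligned}
$$

If $\mathcal A_k$ is a point, the minimum equals $\|x-y\|$. The Lipschitz costs of [1] then have order one. Quadratic costs have order two when $\mathcal A_k=\{0\}$ and $\mu_k^\star(0)=0$. For larger sets, the assumption forces $\bar c_k$ to be constant on $\mathcal A_k$.

## III. Suboptimality Gap Analysis

Define the path vector $b$ by $b_0:=\|u_{-1}-\mu_0^\star(x_0)\|$ and $b_k:=a_k+L\|x_k-x_{k-1}\|$ for $1\le k<T$. Define the error envelope $E$ by
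$$
E_k:=\eta_k(E_{k-1}+b_k),\qquad E_{-1}:=0,
$$
and let $\bar\eta:=\max_k\eta_k$. Unrolling the recursion gives $\|E\|_1=\sum_k b_k\sum_{i=k}^{T-1}\prod_{j=k}^i\eta_j$. The bound of [1, Thm. 1] is exactly a constant times $\|E\|_1$.

The effect of the benchmark is captured by the modulus
$$
\omega(t):=\sum_{i=0}^\infty\lambda^{(p-1)i}\min\{\Lambda^it,\lambda^i\}\le\frac1{1-\lambda^p}.\tag{1}
$$
With $\chi:=\lambda^{p-1}\Lambda$, it satisfies, for $0<t\le1$,
$$
\omega(t)\asymp
\begin{cases}
t,&\chi<1,\\
t\,(1+\log(1/t)),&\chi=1,\\
t^\gamma,&\chi>1,
\end{cases}
\qquad \gamma:=\frac{p\log(1/\lambda)}{\log(\Lambda/\lambda)}.\tag{2}
$$
Indeed, if $\chi<1$ then $t\le\omega(t)\le t/(1-\chi)$. Otherwise, let $i_\star=\lfloor\log(1/t)/\log(\Lambda/\lambda)\rfloor$. Then
$$
\omega(t)=t\sum_{i=0}^{i_\star}\chi^i+\frac{\lambda^{p(i_\star+1)}}{1-\lambda^p},
\qquad t\chi^{i_\star}\asymp\lambda^{pi_\star}\asymp t^\gamma,
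$$
which gives the other two cases. Note that $\gamma<1$ when $\chi>1$.

### A. Upper Bound

Write $r_k:=|x_k|_k$ for the distance to the target.

**Theorem 1.** *Let Assumptions 1, 3 and 4 hold. There is a constant $\kappa$, depending only on $p,\lambda,\Lambda,C,L_u,M$, such that for every $\delta\ge\|d\|_p$,*
$$
|\mathcal R_T|\le\kappa\big(\delta^p+r_0^p\,\omega(\delta/r_0)\big).\tag{3}
$$
*The second term is zero if $r_0=0$. Under Assumption 2 one may take*
$$
\delta=\|E\|_p\le\frac{\bar\eta}{1-\bar\eta}\|b\|_p.
$$

We first establish three supporting lemmas. The first is the recursion behind [1, Lemma 1].

**Lemma 1.** *Under Assumptions 1.i and 2, $\|d_k\|\le\epsilon_k\le E_k$ and $\|E\|_p\le\bar\eta\|b\|_p/(1-\bar\eta)$.*

*Proof.* We have $\epsilon_0=E_0$. For $k\ge1$,
$$
\epsilon_k\le\eta_k\big(\|d_{k-1}\|+\|\mu_k^\star(x_k)-\mu_{k-1}^\star(x_{k-1})\|\big)\le\eta_k(\epsilon_{k-1}+b_k).\tag{4}
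$$
The first claim follows by induction. The second follows from $\|E\|_p\le\bar\eta(\|E\|_p+\|b\|_p)$. ∎

The next lemma controls the distance to the target through a standard converse Lyapunov construction.

**Lemma 2.** *Under Assumptions 1 and 3, $\|(r_0,\dots,r_T)\|_p\le\kappa_0(r_0+\|d\|_p)$, where $\kappa_0$ depends only on $\lambda,\Lambda,C,L_u$.*

*Proof.* Let $\theta=(1+\lambda)/2$, and choose an integer $n_0\ge1$ with $C(\lambda/\theta)^{n_0}\le1$. Define
$$
U_j(x):=\max\{\theta^{-i}|\phi_{j+i,j}(x)|_{j+i}\;:\;0\le i<n_0,\ j+i\le T\}.
$$
By Assumption 1.ii, $|x|_j\le U_j(x)\le C|x|_j$. By Assumption 1.iii, $U_j$ is Lipschitz with constant $L_U:=C\max\{1,\Lambda/\theta\}^{n_0}$.

The value $U_{j+1}(f_j(x))$ is $\theta$ times the same maximum taken over $1\le i\le n_0$. The term $i=n_0$, if present, is at most $|x|_j$. Hence $U_{j+1}(f_j(x))\le\theta U_j(x)$.

Since $\|x_{k+1}-f_k(x_k)\|\le L_u\|d_k\|$, we get $U_{k+1}(x_{k+1})\le\theta U_k(x_k)+L_UL_u\|d_k\|$. Therefore
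$$
r_k\le C\theta^kr_0+L_UL_u\sum_{i<k}\theta^{k-1-i}\|d_i\|.
$$
Young's convolution inequality gives the claim with $\kappa_0=\max\{C,L_UL_u\}/(1-\theta)$. ∎

Define
$$
\Psi(\varrho,s):=\sum_{i=0}^\infty(\lambda^i\varrho)^{p-1}\min\{\Lambda^is,\lambda^i\varrho\}.
$$
This equals $\varrho^p\omega(s/\varrho)$ for $\varrho>0$ and vanishes for $\varrho=0$. It is nondecreasing in both arguments and jointly homogeneous of degree $p$.

**Lemma 3.** *Under Assumptions 1 and 4, for all $x,y\in\mathcal D$,*
$$
|V_j(x)-V_j(y)|\le MC^p\,\Psi(|x|_j+|y|_j,\|x-y\|).
$$
*Moreover, nonnegative sequences satisfy $\sum_k\Psi(\varrho_k,s_k)\le\Psi(\|\varrho\|_p,\|s\|_p)$.*

*Proof.* After $i$ steps, the trajectories from $x$ and $y$ are at most $C\Lambda^i\|x-y\|$ apart. Their distances to $\mathcal A_{j+i}$ sum to at most $C\lambda^i(|x|_j+|y|_j)$. Inserting these bounds in Assumption 4 and summing over $i$ proves the first claim.

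For each $i$, Hölder's inequality gives
$$
\sum_k\varrho_k^{p-1}\min\{\Lambda^is_k,\lambda^i\varrho_k\}\le\|\varrho\|_p^{p-1}\min\{\Lambda^i\|s\|_p,\lambda^i\|\varrho\|_p\}.
$$
Multiplying by $\lambda^{(p-1)i}$ and summing over $i$ proves the second claim. ∎

*Proof of Theorem 1.* Since $V_k(x_k)=\bar c_k(x_k)+V_{k+1}(f_k(x_k))$, telescoping gives
$$
\mathcal R_T=\sum_{k=0}^{T-1}\Big(\big[c_k(x_k,u_k)-\bar c_k(x_k)\big]+\big[V_{k+1}(x_{k+1})-V_{k+1}(f_k(x_k))\big]\Big).\tag{5}
$$

By Assumption 4, Hölder's inequality and Lemma 2, the absolute values of the first brackets sum to at most
$$
M(\kappa_0+1)^{p-1}(r_0+\delta)^{p-1}\delta\le M(\kappa_0+1)^{p-1}\Psi(r_0+\delta,\delta).
$$
Here we bounded $\Psi$ from below by its term $i=0$.

For the second brackets, apply Lemma 3 with $\varrho_k=r_{k+1}+Cr_k$ and $s_k=L_u\|d_k\|$. Lemma 2 gives $\|\varrho\|_p\le(1+C)\kappa_0(r_0+\delta)$. Their absolute values therefore sum to at most
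$$
MC^p\max\{(1+C)\kappa_0,L_u\}^p\,\Psi(r_0+\delta,\delta).
$$

If $\delta\le r_0$, then $\Psi(r_0+\delta,\delta)\le2^p\Psi(r_0,\delta)$. Otherwise (1) gives $\Psi(r_0+\delta,\delta)\le(2\delta)^p/(1-\lambda^p)$. This proves (3). The last statement is Lemma 1. ∎

For a sufficiently fast solver, a small-gain argument of the kind used in [3] removes the suboptimal trajectory from the bound. Let $v_0:=b_0$ and
$$
v_k:=\sup_{z\in\mathcal A_{k-1}}\|\mu_k^\star(f_{k-1}(z))-\mu_{k-1}^\star(z)\|,\qquad 1\le k<T.
$$
This is the variation of the benchmark input on its target.

**Corollary 1.** *Let Assumptions 1–3 hold, and set $G:=1+LL_u+L(1+C\Lambda)\kappa_0$. If $\bar\eta\le1/(2G)$, then*
$$
\|d\|_p\le\|\epsilon\|_p\le2\bar\eta\,(\|v\|_p+Gr_0).
$$

*Proof.* Let $z\in\mathcal A_{k-1}$ be closest to $x_{k-1}$. Then $\|x_k-f_{k-1}(z)\|\le L_u\epsilon_{k-1}+C\Lambda r_{k-1}$. The first inequality in (4) therefore gives
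$$
\epsilon_k\le\bar\eta\big(v_k+(1+LL_u)\epsilon_{k-1}+L(1+C\Lambda)r_{k-1}\big).
$$
Also $\epsilon_0\le\bar\eta v_0$. By Lemma 2, $\|\epsilon\|_p\le\bar\eta(\|v\|_p+Gr_0+G\|\epsilon\|_p)$, and the claim follows by rearranging. ∎

### B. Interpretation of the Upper Bound

With $p=1$ and $\mathcal A_k=\{x_k^\star\}$, we have $r_0=0$ and (3) becomes $|\mathcal R_T|\le\kappa\|E\|_1$. The bound of [1] thus needs stability only of the trajectory used in the comparison.

If that trajectory is not itself known to be stable, the price is the second term of (3). This term never exceeds a constant times $r_0^p$, however long the horizon. For example, take $p=1$, $\Lambda>1$ and errors of constant size $s$. Applying Hölder continuity of the cost-to-go at each step would give $\mathcal O(Ts^\gamma)$, whereas (3) gives $\mathcal O(Ts+r_0)$.

The target may also be a set. A time-invariant E-$\delta$-ISS loop cannot have two equilibria or a nonconstant periodic orbit. Theorem 1 covers any exponentially stable set $\mathcal A$ of a Lipschitz loop, for instance with cost $\operatorname{dist}(x,\mathcal A)^2$, which has order two.

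Both terms of (3) are needed. The second is attained in Theorem 4. For the first, fix any nonnegative sequence $b$ and take
$$
h_k=0,\quad x_0=0,\quad \mu_k^\star=-(b_1+\dots+b_k),\quad u_{-1}=b_0,\quad c_k=|u-\mu_k^\star|^p,\quad F=0.\tag{6}
$$
The solver $u_k=\mu_k^\star+\eta_k(u_{k-1}-\mu_k^\star)$ gives $d_k=E_k$, so $\mathcal R_T=\|E\|_p^p$.

**Remark 1.** Exponential stability cannot be dropped. Let $\mathcal D=\mathcal U=\mathbb R^n$ and $h_k(x,u)=f_k(x)+u$ with $f_k(0)=0$. Take $\mu^\star=0$, $c_k=\|x\|^p$, $F=0$ and $x_0=0$. Suppose that $\mathcal R_T\le\kappa\|d\|_p^p$ for all horizons and inputs. A single error $d_{j-1}=x$ then shows that $\sum_{k\ge j}\|\phi_{k,j}(x)\|^p\le\kappa\|x\|^p$ for all $x$ and $j\ge1$. Each term of this series is thus at least $1/\kappa$ times the tail that begins with it. The tails decay geometrically, which is exponential stability. This is Datko's argument [13].

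## IV. Optimal Benchmarks and Second-Order Bounds

We now return to incrementally stable benchmarks and ask what optimality adds.

**Assumption 5** (Smooth Optimal Control Problem).

i. The set $\mathcal D$ is open and convex, and $\mathcal U$ is a polytope.

ii. The functions $h_k,c_k,F$ are twice continuously differentiable everywhere. On $\mathcal D\times\mathcal U$, their second derivatives have norm at most $\beta$, and $c_k,F$ are $M$-Lipschitz.

iii. From every time $j<T$ and state $x\in\mathcal D$, the benchmark minimizes the remaining cost over all input sequences in $\mathcal U$.

Optimality alone does not improve the order of the gap. Take $h_k=0$, $x_0=0$, $\mathcal U=[0,1]$, $c_k=u$ and $F=0$, so that $\mu^\star=0$. The solver $u_k=\eta_ku_{k-1}$ with $u_{-1}=1$ has $\mathcal R_T=\|E\|_1$. Its loss comes from approaching an active constraint without reaching it. We show that this is the only obstruction.

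### A. Preliminaries on Rounding

Write $\mathcal U=\{u:s_i(u)\ge0\text{ for all }i\}$, with finitely many affine functions $s_i$ whose gradients have unit norm. For an index set $I$, let $\mathcal F_I:=\{u\in\mathcal U:s_i(u)=0\text{ for }i\in I\}$. There are constants $\kappa_H,e_{\min}>0$ such that, for every nonempty $I$ and every $u\in\mathcal U$,
$$
\begin{aligned}
\operatorname{dist}(u,\mathcal F_I)&\le\kappa_H\max_{i\in I}s_i(u)&&\text{if }\mathcal F_I\ne\emptyset,\\
\max_{i\in I}s_i(u)&\ge e_{\min}&&\text{if }\mathcal F_I=\emptyset.
\end{aligned}\tag{7}
$$
The first line is Hoffman's error bound [14]. The second follows from compactness of $\mathcal U$.

Suppose that the solver returns $\hat u_k\in\mathcal U$ and that a tolerance $e_k\ge\|\hat u_k-\mu_k^\star(x_k)\|$ is available. Let $I_k:=\{i:s_i(\hat u_k)\le e_k\}$, and apply
$$
u_k:=\begin{cases}\Pi_{\mathcal F_{I_k}}[\hat u_k],&\mathcal F_{I_k}\ne\emptyset,\\ \hat u_k,&\text{otherwise.}\end{cases}\tag{8}
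$$
For a box and a small tolerance, this moves each coordinate within $e_k$ of a bound onto that bound.

If the sequence $\hat u_k$ satisfies Assumption 2, then $e_k=E_k$ is a valid tolerance, because the proof of Lemma 1 does not use the dynamics. By the triangle inequality, so is $e_k=\eta_k\|\hat u_k-\hat u_{k-1}\|/(1-\eta_k)$. The latter requires only the solver's rate and iterates.

### B. Main Result

**Theorem 2.** *Let Assumptions 1.i, 3 and 5 hold, and let Assumption 1.iii hold with $\Lambda<1$. Then the inputs (8) achieve*
$$
0\le\mathcal R_T\le\kappa\sum_{k=0}^{T-1}e_k^2,
$$
*where $\kappa$ depends only on $L,L_u,C,\Lambda,M,\beta,\kappa_H,e_{\min}$. In particular, if $\hat u_k$ satisfies Assumption 2 and $e_k=E_k$, then*
$$
\mathcal R_T\le\kappa\|E\|_2^2\le\kappa\Big(\frac{\bar\eta}{1-\bar\eta}\Big)^2\sum_{k=0}^{T-1}b_k^2 .
$$

Relative to [1], both the solver factor and the path increments are squared. The order $\|E\|_2^2$ is attained by (6) with $p=2$, $\|b\|_1\le1$ and $\mathcal U=[-3,3]$, where rounding has no effect.

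The proof needs a curvature bound on the cost-to-go that is uniform in $T$, even though the active constraints may change arbitrarily often.

**Lemma 4.** *Under the assumptions of Theorem 2, each $V_j$ is differentiable on $\mathcal D$, with $\|\nabla V_j\|\le L_V:=M(1+L)C/(1-\Lambda)$. For all $x,y\in\mathcal D$,*
$$
|V_j(y)-V_j(x)-\nabla V_j(x)^\top(y-x)|\le\tfrac12\beta_V\|y-x\|^2,
$$
*where $\beta_V:=\beta(1+L_V)(1+L^2)C^2/(1-\Lambda^2)$.*

The proof is in the appendix.

*Proof of Theorem 2.* The gap is nonnegative by optimality. Fix $k$, and let $u^\circ=\mu_k^\star(x_k)$ and
$$
q(u):=c_k(x_k,u)+V_{k+1}(h_k(x_k,u)).
$$
The $k$-th summand of (5) is $q(u_k)-q(u^\circ)$. Apply Lemma 4 between $f_k(x_k)$ and $x_{k+1}$, and Taylor's theorem to $c_k(x_k,\cdot)$ and $h_k(x_k,\cdot)$. This gives
$$
q(u_k)-q(u^\circ)\le\nabla q(u^\circ)^\top d_k+\kappa_2\|d_k\|^2,\qquad
\kappa_2:=\tfrac12\big(\beta(1+L_V)+\beta_VL_u^2\big).
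$$

Let $I^\circ$ be the set of constraints active at $u^\circ$, so that $u^\circ$ lies in the relative interior of $\mathcal F_{I^\circ}$. Since $\mathcal D$ is open, $q$ is defined near $u^\circ$. By optimality, $u^\circ$ is a local minimizer of $q$ on $\mathcal U$. Hence $\nabla q(u^\circ)$ is orthogonal to $\mathcal F_{I^\circ}-u^\circ$. For $i\in I^\circ$ we have $s_i(\hat u_k)\le\|\hat u_k-u^\circ\|\le e_k$, so $I^\circ\subseteq I_k$.

If $\mathcal F_{I_k}\ne\emptyset$, then $u_k\in\mathcal F_{I^\circ}$ and the linear term vanishes. By (7), $\|d_k\|\le(1+\kappa_H)e_k$. The summand is therefore at most $\kappa_2(1+\kappa_H)^2e_k^2$.

If $\mathcal F_{I_k}=\emptyset$, then $\|d_k\|\le e_k$, and $e_k\ge e_{\min}$ by (7). Lipschitz continuity bounds the summand by $(M+L_VL_u)e_k\le(M+L_VL_u)e_k^2/e_{\min}$.

Summing over $k$ completes the proof. ∎

## V. Model Predictive Control – A Use Case

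Consider $x_{k+1}=Ax_k+Bw_k$ with stage cost $\|x\|_Q^2+\|w\|_R^2$ and terminal cost $\|x\|_P^2$. We assume that $(A,B)$ is stabilizable, $Q,R\succ0$, and $P\succ0$ solves the discrete algebraic Riccati equation. The inputs $w_k$ lie in a compact convex set $\mathcal U$ containing the origin. The setting of [1] has, in addition, $0\in\operatorname{int}\mathcal U$.

Let $\bar R:=R+B^\top PB$ and $K:=\bar R^{-1}B^\top PA$. Completing the square shows that any input sequence of length $j$ has cost
$$
J_j=\|x_0\|_P^2+\sum_{k<j}\|w_k+Kx_k\|_{\bar R}^2.\tag{9}
$$
Hence the optimal cost $J_j^\star(x)$ is nondecreasing in $j$ and is at least $\|x\|_P^2$.

### A. Optimal MPC

The benchmark $\mu^\star(x)$ minimizes $J_N(x,u)$ over plans $u\in\mathcal U^N$. As in [1], we treat the whole plan as the input, with only its first block entering the dynamics $h$ and the stage cost $c$.

The function $J_N$ is a quadratic form in $(x,u)$, with Hessian $2H\succ0$ in $u$. Its minimizer is the projection onto $\mathcal U^N$, in the $H$-norm, of a linear function of $x$. Thus $\mu^\star$ is globally Lipschitz, $\mu^\star(0)=0$, and the cost has order two with $\mathcal A_k=\{0\}$.

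If $0\in\operatorname{int}\mathcal U$, choose $c_\Omega>0$ such that $-Kx\in\mathcal U$ on $\Omega:=\{x:\|x\|_P^2\le c_\Omega\}$. The region used in [1] is
$$
\Gamma_N:=\{x:J_N^\star(x)\le Nd_\Omega+c_\Omega\},\qquad d_\Omega:=c_\Omega\lambda_{\min}(Q)/\lambda_{\max}(P).
$$
Let $B_N:=[A^{N-1}B\ \cdots\ B]$.

**Lemma 5.** *Let $0\in\operatorname{int}\mathcal U$. For all $x\in\Gamma_N$ and $u\in\mathcal U^N$,*
$$
c(x,u)+J_N^\star(h(x,u))\le J_N(x,u)+\|KB_N(u-\mu^\star(x))\|_{\bar R}^2.
$$

*Proof.* Let $\xi_0^\circ,\dots,\xi_N^\circ$ be the optimal predicted states. We first recall from [15] why $\xi_N^\circ\in\Omega$. If none of these states were in $\Omega$, their cost would exceed $Nd_\Omega+c_\Omega$. From a state in $\Omega$, the feedback $-Kx$ is feasible and keeps the state in $\Omega$. By (9), it is the unique optimal continuation.

Now shift the plan $u$ by one step and append $-K\xi_N^\circ\in\mathcal U$. The result is feasible at $h(x,u)$. The terminal state under $u$ is $\xi_N^\circ+B_N(u-\mu^\star(x))$. By (9), the appended input adds exactly $\|KB_N(u-\mu^\star(x))\|_{\bar R}^2$ to the cost. ∎

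### B. Suboptimal MPC

The plan $u_k$ is obtained from $u_{k-1}$ by $\ell_k\ge1$ steps of the projected gradient method (PGM),
$$
u\mapsto\Pi_{\mathcal U^N}[u-\alpha\nabla_uJ_N(x_k,u)],\qquad\alpha:=\frac1{\lambda_{\max}(H)+\lambda_{\min}(H)}.
$$
The map inside the projection contracts by the factor $\eta:=\|I-2\alpha H\|<1$. Assumption 2 therefore holds with $\eta_k=\eta^{\ell_k}$. The following standard estimate shows that the last projection can replace rounding.

**Lemma 6.** $J_N(x_k,u_k)-J_N^\star(x_k)\le\epsilon_k^2/\alpha$.

*Proof.* Let $u^\circ=\mu^\star(x_k)$, $\nu=\nabla_uJ_N(x_k,u^\circ)$ and $\zeta^\circ=u^\circ-\alpha\nu$. Let $\zeta$ be the point projected in the last iteration, so that $\|\zeta-\zeta^\circ\|\le\epsilon_k$. The projection inequality gives $(\zeta-u_k)^\top d_k\ge0$. Hence
$$
\alpha\nu^\top d_k\le(u^\circ-\zeta^\circ+\zeta-u_k)^\top d_k\le\epsilon_k\|d_k\|-\|d_k\|^2.
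$$
The cost difference equals $\nu^\top d_k+d_k^\top Hd_k$. The claim follows from $\|H\|\le1/\alpha$ and $\|d_k\|\le\epsilon_k$. ∎

### C. Suboptimality Gap

**Theorem 3.** *The following hold, with constants independent of $T$, $\ell$ and the initialization.*

i. *Let $0\in\operatorname{int}\mathcal U$ and $T\ge N$. For any iteration counts such that $x_0,\dots,x_{T-1}\in\Gamma_N$,*
$$
\mathcal R_T\le\bar\kappa\|E\|_2^2,\qquad\bar\kappa:=\alpha^{-1}+\|\bar R^{1/2}KB_N\|^2.\tag{10}
$$
*If $x_0\in\Gamma_N$, $u_{-1}=0$ and $\ell_k=\ell$ is sufficiently large, then $\mathcal R_T\le\kappa\,\eta^{2\ell}\|x_0\|^2$. The exponent $2\ell$ cannot be improved in general.*

ii. *Allow the origin to lie on the boundary of $\mathcal U$. Suppose that Assumption 1 holds with $\mathcal A_k=\{0\}$ and that the states stay in $\mathcal D$. If $\ell_k=\ell$ is sufficiently large, then*
$$
|\mathcal R_T|\le\kappa\,(\|x_0\|+\|u_{-1}\|)^2\,\omega(\eta^\ell),
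$$
*where $p=2$ in (1).*

*Proof.* i. Lemmas 5 and 6 give $c(x_k,u_k)+J_N^\star(x_{k+1})\le J_N^\star(x_k)+\bar\kappa\epsilon_k^2$. Summing over $k$ and using $\|x_T\|_P^2\le J_N^\star(x_T)$ yields
$$
J_T\le J_N^\star(x_0)+\bar\kappa\|\epsilon\|_2^2.
$$
The benchmark costs at least $J_T^\star(x_0)\ge J_N^\star(x_0)$. Thus $\mathcal R_T\le\bar\kappa\|\epsilon\|_2^2$, and Lemma 1 gives (10).

Next, let $\psi:=\sqrt{J_N^\star}$. Lemma 5 with $u=\mu^\star(x)$ gives $\psi(f(x))^2\le\psi(x)^2-\|x\|_Q^2$ on $\Gamma_N$. Since $\|x\|_P^2\le\psi(x)^2\le J_N(x,0)$, we have $\psi(f(x))\le\lambda\psi(x)$ for some $\lambda\in(0,1)$. Assumption 1 therefore holds on $\Gamma_N$.

The function $\psi$ is Lipschitz, being the minimum over $u$ of a norm of $(x,u)$. Also $\|d_k\|\le\eta^\ell\operatorname{diam}(\mathcal U^N)$. For large $\ell$, the suboptimal states thus remain in the sublevel set $\Gamma_N$. Corollary 1, with $\|v\|_2=v_0\le L\|x_0\|$, now gives $\|\epsilon\|_2\le2(L+G)\eta^\ell\|x_0\|$.

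For sharpness, take $N=1$, $m=2$ and a small $x_0$ with $Kx_0\ne0$. Then $H=\bar R$, and the symmetric matrix $I-2\alpha H$ has eigenvalues $\pm\eta$. No projection is active at time zero, so $\|u_0+Kx_0\|=\eta^\ell\|Kx_0\|$. The benchmark costs $\|x_0\|_P^2$, and (9) gives $\mathcal R_T\ge\lambda_{\min}(\bar R)\eta^{2\ell}\|Kx_0\|^2$.

ii. Let $s:=\|x_0\|+\|u_{-1}\|$. By Corollary 1, we may take $\delta=\kappa's\eta^\ell$ in Theorem 1, for some constant $\kappa'\ge1$. Then $\Psi(r_0,\delta)\le\Psi(\kappa's,\delta)=(\kappa's)^2\omega(\eta^\ell)$. The term $\delta^2$ obeys the same bound, since $t^2\le\omega(t)$ for $t\le1$. ∎

In the setting of part i, [1, Thm. 9] gives a gap of order $\eta^\ell\|x_0\|/(1-\eta^\ell)$. Its proof shows that, under its conditions on $\ell$ and the initialization, the states remain in $\Gamma_N$ and $\sum_k\|x_k-x_{k-1}\|^2=\mathcal O(\|x_0\|^2)$. For $T\ge N$, (10) therefore squares that order on the same range of $\ell$. Asymptotically, half as many iterations certify a given gap.

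### D. Worst-Case Example

We finally show that the modulus $\omega$ in Theorems 1 and 3.ii is sharp.

**Theorem 4.** *Let $p\ge1$, $\lambda,\eta\in(0,1)$ and $\Lambda\ge\lambda$. There is an MPC problem as above, with $N=1$ and PGM rate $\eta$, that satisfies Assumption 1 on a compact set $\mathcal D$ with rates $\lambda,\Lambda$ and $\mathcal A_k=\{0\}$. There is also a cost of order $p$ with the following property. For every large $\ell$, some initialization, depending on $\ell$, produces states in $\mathcal D$ with*
$$
r_0\asymp1,\qquad\|E\|_p\asymp\eta^\ell,\qquad\liminf_{T\to\infty}\mathcal R_T\ge\kappa\,\omega(\eta^\ell),
$$
*where $\kappa>0$ is independent of $\ell$. For $p=2$, this cost can be the MPC's own quadratic cost.*

*Proof.* **The problem.** Fix $0<\sigma<\min\{\lambda,1/\Lambda\}$, and let $g=\Lambda-\sigma$ and $Z=1/(1-\sigma)$. The state is $x=(z,\xi)$ with $\xi=(y,w,w')$. The input is $(u,u')\in[0,\Lambda Z+1]\times[-1,1]$, and the dynamics are
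$$
z^+=\Lambda z-u,\qquad\xi^+=\Sigma\xi:=(\lambda y,0,w).
$$
The second input only sets the condition number of $H$. The stage cost is
$$
q(z-\vartheta^\top\xi)^2+\|\xi\|^2+u^2+\frac{\Lambda(1+\eta)}{\sigma(1-\eta)}u'^2,
$$
where
$$
q=\frac g\sigma(1-\sigma\Lambda)>0,\qquad\pi^\top=\frac\Lambda\sigma\Big(-\frac1\lambda,0,1\Big),\qquad\vartheta^\top=-\frac1q\pi^\top(I-\sigma\Sigma).
$$
The plant is stabilizable and $Q,R\succ0$. The first block row of the Riccati equation reads
$$
P_{zz}=q+\frac{\Lambda^2P_{zz}}{1+P_{zz}},\qquad P_{z\xi}=-q\vartheta^\top+\frac{\Lambda}{1+P_{zz}}P_{z\xi}\Sigma.
$$
Its unique solution with $P_{zz}>0$ is $P_{zz}=g/\sigma$, $P_{z\xi}=\pi^\top$. It follows that
$$
-Kx=(\tau(x),0),\qquad\tau(x):=gz-y+w,\qquad H=\bar R=\frac\Lambda\sigma\operatorname{diag}\Big(1,\frac{1+\eta}{1-\eta}\Big).
$$
The PGM thus has rate $\eta$. It leaves $u'=0$ unchanged and maps $u$ to the projection of $\tau+\eta(u-\tau)$ onto $[0,\Lambda Z+1]$.

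**The benchmark.** Let
$$
\mathcal D=\{0\le y\le1,\ \ 0\le z\le Z,\ \ 0\le w\le\sigma z+y,\ \ 0\le w'\le Z\}.
$$
On $\mathcal D$ we have $\tau\le\Lambda Z$. The benchmark input is therefore $\tau_+$, and
$$
z^+=\min\{\Lambda z,\ \sigma z+y-w\}.\tag{11}
$$
Since $\sigma Z+1=Z$, the set $\mathcal D$ is invariant. The coordinates $w,w'$ vanish after two steps, and $0\le z_k\le\sigma^kz_0+\lambda^ky_0/(\lambda-\sigma)$. This gives Assumption 1.ii.

For the difference of two trajectories, (11) and $\sigma+g=\Lambda$ show that $\max\{|\Delta z|,(|\Delta y|+|\Delta w|)/g\}$ is multiplied by at most $\Lambda$ per step. This gives Assumption 1.iii.

**The two trajectories.** Let $t=\eta^\ell\le\min\{\Lambda,\lambda/(\Lambda+\lambda)\}$. Start from
$$
x_0=(1,\,1,\,1+\sigma-t,\,0),\qquad u_{-1}=\Lambda+1-t,\qquad u'_{-1}=0.
$$
Then $\tau(x_0)=\Lambda-t\ge0$, and no projection is active at time zero. The solver returns $u_0=\Lambda$. Hence $z_1=0$, while the benchmark reaches $z_1^\star=t$.

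At time one, $\tau(x_1)=-\lambda$ and the solver returns $(-\lambda+t(\Lambda+\lambda))_+=0$. Thus $u_k=z_k=0$ for all $k\ge1$. Since $E_0=t\le1/2$ and $\|b\|_p$ is bounded uniformly in $t$ and $T$, Lemma 1 gives $\|E\|_p\asymp t$.

For the benchmark, (11) gives $z_{k+1}^\star\ge\min\{\Lambda z_k^\star,\lambda^k\}$ for $k\ge1$. By induction, using $\Lambda\ge\lambda$,
$$
z_{i+1}^\star\ge\min\{\Lambda^it,\lambda^i\},\qquad i\ge0.\tag{12}
$$

**The gap.** For the quadratic cost, (9) gives
$$
\mathcal R_T=\frac\Lambda\sigma\Big(t^2+\sum_{k=1}^{T-1}\big[\lambda^{2k}-(\lambda^k-gz_k^\star)_+^2\big]\Big).
$$
For $y,s\ge0$ we have $y^2-(y-s)_+^2\ge y\min\{y,s\}$. Together with (12), this yields
$$
\mathcal R_T\ge\frac{\Lambda\lambda}{\sigma}\min\{\lambda,g\}\sum_{i=0}^{T-2}\lambda^i\min\{\Lambda^it,\lambda^i\}.
$$
The sum converges to $\omega(t)$ with $p=2$.

For general $p$, evaluate the same trajectories with $c=y^{p-1}(y-z)_+$ and $F=0$. This cost satisfies Assumption 4 on $\mathcal D$ with $M=p+1$. The gap is $\sum_{k=1}^{T-1}\lambda^{(p-1)k}\min\{\lambda^k,z_k^\star\}$. By (12), its limit is at least $\lambda^p\omega(t)$. ∎

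For $\Lambda\ge1$, (12) shows that this benchmark is not E-$\delta$-ISS. To illustrate the three regimes, take $\lambda=1/2$ and the quadratic cost. The worst-case gap has order $\eta^\ell$ for $\Lambda=3/2$, order $\ell\eta^\ell$ for $\Lambda=2$, and order $\eta^{\ell/2}$ for $\Lambda=8$.

## VI. Conclusions

For Lipschitz benchmarks, exponential stability suffices for a pathlength bound on the suboptimality gap with horizon-independent constants. The worst-case dependence on the solver rate is determined by the decay rate, the separation rate and the order of the cost. For smooth problems with polytopic inputs and an optimal, incrementally stable benchmark, rounding gives a second-order gap. In the MPC setting considered here, the sharp order is $\eta^{2\ell}$ when the origin is interior to the input set. It can be $\eta^{\gamma\ell}$ for any $\gamma\in(0,1]$ when the origin is on the boundary. We have not optimized the constants, and we leave state constraints and noise open.

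## Appendix

### Proof of Lemma 4

The case $j=T$ is Taylor's theorem, so fix $j<T$. Each $\bar c_k$ is $M(1+L)$-Lipschitz. By Assumption 1.iii, $V_j$ is then $L_V$-Lipschitz.

Let $\mathcal J(x,\boldsymbol u)$ be the cost of the input sequence $\boldsymbol u$ from state $x$ at time $j$. It is twice continuously differentiable. Let $\boldsymbol u(x)$ be the benchmark sequence. It is Lipschitz in $x$ and minimizes $\mathcal J(x,\cdot)$ over the polytope $\mathcal U^{T-j}$.

*First derivative.* Optimality gives
$$
\mathcal J(y,\boldsymbol u(y))-\mathcal J(x,\boldsymbol u(y))\le V_j(y)-V_j(x)\le\mathcal J(y,\boldsymbol u(x))-\mathcal J(x,\boldsymbol u(x)).
$$
Letting $y\to x$ shows that $V_j$ is differentiable, with
$$
\nabla V_j(x)=\nabla_x\mathcal J(x,\boldsymbol u(x)).\tag{13}
$$
This gradient is locally Lipschitz and has norm at most $L_V$.

*Orthogonality.* Fix $x,y\in\mathcal D$. Let $\xi=y-x$ and $x(t)=x+t\xi$ for $t\in[0,1]$. The functions $\boldsymbol u(t):=\boldsymbol u(x(t))$ and $\boldsymbol g(t):=\nabla_{\boldsymbol u}\mathcal J(x(t),\boldsymbol u(t))$ are Lipschitz, hence differentiable almost everywhere. We claim that $\dot{\boldsymbol g}^\top\dot{\boldsymbol u}=0$ almost everywhere.

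Partition $[0,1]$ into finitely many classes, according to the face of $\mathcal U^{T-j}$ whose relative interior contains $\boldsymbol u(t)$. By optimality, $\boldsymbol g(t)$ is orthogonal to the directions of that face. For $t,t'$ in the same class, therefore,
$$
(\boldsymbol g(t')-\boldsymbol g(t))^\top(\boldsymbol u(t')-\boldsymbol u(t))=0.
$$
Each class has at most countably many isolated points. At any other point of differentiability, divide by $(t'-t)^2$ and let $t'\to t$ within the class. This proves the claim.

*Second derivative.* By (13) and the claim, for almost every $t$,
$$
\frac{d}{dt}\nabla V_j(x(t))^\top\xi
=\Big(\frac{d}{dt}\nabla_x\mathcal J\Big)^{\!\top}\xi+\dot{\boldsymbol g}^\top\dot{\boldsymbol u}
=\nabla^2\mathcal J[(\xi,\dot{\boldsymbol u})],\tag{14}
$$
where $\nabla^2\varphi[z]$ denotes the second derivative of $\varphi$ in direction $z$.

Let $x_k(t)=\phi_{k,j}(x(t))$, $u_k(t)=\mu_k^\star(x_k(t))$ and $z_k=(\dot x_k,\dot u_k)$. Consider the straight line through $(x(t),\boldsymbol u(t))$ in direction $(\xi,\dot{\boldsymbol u})$. Along this line, the states have first derivatives $\dot x_k$. Their second derivatives satisfy
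$$
X_j''=0,\qquad X_{k+1}''=\partial_xh_k\,X_k''+\nabla^2h_k[z_k].
$$
Define $\pi_T=\nabla F$ and $\pi_k=\nabla_xc_k+\partial_xh_k^\top\pi_{k+1}$. Differentiating the cost twice and summing by parts gives
$$
\nabla^2\mathcal J[(\xi,\dot{\boldsymbol u})]=\nabla^2F[\dot x_T]+\sum_{k=j}^{T-1}\big(\nabla^2c_k[z_k]+\pi_{k+1}^\top\nabla^2h_k[z_k]\big).
$$

The vector $\pi_k$ is the gradient of the remaining cost with the inputs held fixed. By (13) at time $k$, it equals $\nabla V_k(x_k(t))$, so $\|\pi_k\|\le L_V$. Assumptions 1.i and 1.iii give $\|\dot x_k\|\le C\Lambda^{k-j}\|\xi\|$ and $\|\dot u_k\|\le LC\Lambda^{k-j}\|\xi\|$. Hence (14) is at most $\beta_V\|\xi\|^2$ in absolute value. Since $t\mapsto\nabla V_j(x(t))^\top\xi$ is Lipschitz, integrating twice proves the lemma. ∎
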